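\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{THE SHORTEST RECURSION FOR KENDALL'S SCORE OF RANDOM DIGITS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\small\textsc{Abstract:}}\footnote{AMS classification 62G10, 05A15, 39A13.}
\textsf{For random binary digits, Lindqvist tabulated Kendall's score by forming each row of the table from a few shifted copies of one earlier row. For independent digits with any common distribution on $\ell$ values, we determine how many rows a linear rule must carry if it uses a bounded number of shifted copies at each step. When digits are added one at a time, the answer is $\lfloor(\ell+1)^2/4\rfloor$ for equal probabilities and $\ell\binom{\ell-1}{\lfloor(\ell-1)/2\rfloor}$ for distinct ones. For $\ell\ge3$ a single row never suffices, whatever the step. We also show that the score is distributed as the area under a walk driven by a finite Markov chain.}

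\section{Introduction}

Let $X_1,X_2,\dots$ be independent random digits, taking the values $0,1,\dots,\ell-1$ with positive probabilities $p_0,\dots,p_{\ell-1}$, where $\ell\ge2$. Kendall's score \cite{K} and its generating function are
$$S_n=\sum_{1\le i<j\le n}\sgn(X_j-X_i),\qquad f_n(x)=\mathbf E\,x^{S_n}.$$
We call a Laurent polynomial in $x$ a \emph{row}, thinking of its list of coefficients. Multiplication by a power of $x$ shifts the row.

In the classical theory the ties are fixed in advance; see \cite{Si} and \cite{CJZ}. Lindqvist \cite{L} left them random, as one must when testing a source of digits, and found for $\ell=2$ the rule
\begin{equation}\label{binary}
f_{n+2}=\bigl(p_0p_1x^{-n-1}+p_0^2+p_1^2+p_0p_1x^{n+1}\bigr)f_n .
\end{equation}
His tables, his product formula and his proof of asymptotic normality rest on it. For general $\ell$ he gave a recursion with one row for each vector of digit counts, so that the number of rows grows like $n^{\ell-1}$, and he noted that the generating function quickly becomes unmanageable. We shall see that \emph{a fixed number of rows always suffices, and the least such number can be found exactly.}

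It is instructive to compare with $S_n^+$, the number of pairs $i<j$ with $X_i<X_j$, whose limit theory for equiprobable digits is in \cite{J}. There $\ell$ rows suffice. This follows from Vinroot's recursion \cite[Theorem 2.1]{V}, or from MacMahon's theorem on the major index \cite[Section 3.4]{A}. For $S_n$, exponentially many rows may be needed.

The theory of Wilf and Zeilberger \cite{WZ} provides recurrences for sums such as $f_n$, but it does not give their least order. For the analogous question about sums of powers of binomial coefficients, Stoll \cite{St} proved an upper bound, and Straub and Zudilin \cite{SZ} matched it among recurrences obtained by creative telescoping. Like the latter authors, we shall count independent solutions. Our lower bound, however, assumes nothing about the way in which the rule depends on $n$.

\section{The Basic Results}

We begin with a construction. Put
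$$\eta_k=\sgn(X_{k+1}-X_k)$$
if the number of places among $X_1,\dots,X_{k-1}$ occupied by one of the digits $X_k$, $X_{k+1}$ is even, and put $\eta_k=0$ otherwise.

\medskip\noindent\textbf{(A)} \emph{For every $n$, the score $S_n$ has the same distribution as}
\begin{equation}\label{area}
\sum_{k=1}^{n-1}(n-k)\,\eta_k .
\end{equation}
\emph{This remains true conditionally on the digit counts.}

\medskip
The sum (\ref{area}) is the area under the walk with steps $\eta_k$. For $\ell=2$ the steps with even $k$ vanish, the others are independent, and we recover (\ref{binary}). For sequences without ties we recover MacMahon's theorem for permutations. The variants of the major index in \cite{FZ} and \cite{Ka} use fixed relations on the alphabet, whereas here the relation depends on the digits already read.

By a \emph{scheme with $m$ rows and step $h\ge1$} we mean vectors $\mathbf v_n$ of $m$ rows, given for all large $n$ in a residue class modulo $h$, such that
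\begin{equation}\label{scheme}
\mathbf v_{n+h}=M_n\mathbf v_n,\qquad f_n=\mathbf c_n\cdot\mathbf v_n .
\end{equation}
The entries of $M_n$ and $\mathbf c_n$ are complex Laurent polynomials in $x$, and \emph{their number of terms is bounded independently of $n$}. Their coefficients and exponents may depend on $n$ arbitrarily, and the auxiliary rows need have no probabilistic meaning. Thus (\ref{binary}) is a scheme with one row and step $2$.

Let $\pi_1,\dots,\pi_r$ be the different values among the probabilities, and let $\pi_i$ occur $\ell_i$ times. Let $J$ be the set of integer vectors $j=(j_1,\dots,j_r)$ with $0\le j_i\le\ell_i$. Write $|j|=\sum j_i$ and $w(j)=\ell-2|j|$, and define
\begin{equation}\label{R}
R=\sum_{j\in J}\max\{w(j),0\},\qquad
R_h=\begin{cases}R/2,&\ell\text{ and }h\text{ both even},\\ R,&\text{otherwise}.\end{cases}
\end{equation}

\medskip\noindent\textbf{(B)} \emph{The least number of rows in a scheme with step $h$ is exactly $R_h$.}

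\medskip
The extreme cases of (\ref{R}) are
$$R=\Bigl\lfloor\frac{(\ell+1)^2}{4}\Bigr\rfloor
\qquad\text{and}\qquad
R=\ell\binom{\ell-1}{\lfloor(\ell-1)/2\rfloor}\sim2^\ell\sqrt{\frac{\ell}{2\pi}},$$
for equal and for distinct probabilities respectively. Some values of $R$ are
$$\begin{array}{l|rrrrrr}
\ell&2&3&4&5&6&10\\ \hline
\text{equal probabilities}&2&4&6&9&12&30\\
\text{distinct probabilities}&2&6&12&30&60&1260
\end{array}$$
The lower bound in (B) comes from a statement about each single large $n$.

\medskip\noindent\textbf{(C)} \emph{Fix the probabilities, the step $h$ and a number $K$. For all sufficiently large $n$, an identity}
\begin{equation}\label{sparse}
\sum_{b=0}^{R_h-1}c_b(x)f_{n+hb}(x)=0,
\end{equation}
\emph{in which each $c_b$ is a complex Laurent polynomial with at most $K$ terms, forces every $c_b$ to vanish.}

\medskip
Indeed, a scheme with $m$ rows expresses $f_n,f_{n+h},\dots,f_{n+mh}$ as $m+1$ linear forms in the $m$ entries of $\mathbf v_n$. Cramer's rule, applied to a largest non-zero minor, gives a non-trivial relation whose coefficients have boundedly many terms. Hence (C) implies $m\ge R_h$. The same argument applies if the scheme may also divide by polynomials with boundedly many terms.

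For $\ell\ge3$ we have $R_h\ge3$. Consequently, for fixed $h$ and $K$ and all large $n$, \emph{the ratio $f_{n+h}/f_n$ is not a quotient of polynomials with at most $K$ terms.} In this sense the product formula of \cite{L} extends to no larger finite alphabet.

We prove (A) in Section \ref{sarea} and construct the optimal scheme in Section \ref{supper}. The remaining sections prove (C).

\section{The Score as an Area}\label{sarea}

Take first three equiprobable digits. Start from $a_0=b_0=c_0=d_0=1$ and put
\begin{align*}
a_n&=x^{1-n}b_{n-1}+x^{n-1}c_{n-1}+d_{n-1},& b_n&=x^na_{n-1}+b_{n-1}+c_{n-1},\\
d_n&=a_{n-1}+x^{-n}b_{n-1}+x^nc_{n-1},& c_n&=x^{-n}a_{n-1}+b_{n-1}+c_{n-1}.
\end{align*}
Then $a_n=3^nf_n$, and the table for $n=1,2,3,4$ reads
\begin{gather*}
3\\ 3\ \ 3\ \ 3\\ 1\ \ 6\ \ 2\ \ 9\ \ 2\ \ 6\ \ 1\\
3\ \ 3\ \ 12\ \ 3\ \ 15\ \ 9\ \ 15\ \ 3\ \ 12\ \ 3\ \ 3
\end{gather*}
By (B), no scheme with step $1$ does this with three rows. We now derive the general rule behind the example.

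Throughout the paper we write
$$q=x^2,\qquad T(k)=\frac{k(k+1)}2,\qquad \br k=x^{-k}-x^k,\qquad (t;q)_k=\prod_{i=0}^{k-1}(1-tq^i),$$
so that $\br k!=\br1\cdots\br k=x^{-T(k)}(q;q)_k$. Let $F_n(y_0,\dots,y_{\ell-1})$ be the sum of $y_{s_1}\cdots y_{s_n}x^{S}$ over all sequences $s_1,\dots,s_n$, where $S$ is the score of the sequence. Thus $f_n=F_n(p)$.

By MacMahon's formula \cite[Theorem 3.6]{A}, the inversions of the sequences with digit counts $N_s$ are enumerated by the Gaussian multinomial coefficient. The score is $\sum_{s<t}N_sN_t$ minus twice the number of inversions. Hence the sum of $x^S$ over these sequences is $\br n!/\prod_s\br{N_s}!$, and
\begin{equation}\label{gen}
\sum_{n\ge0}F_n(y)\frac{z^n}{\br n!}=\prod_sE(y_sz),\qquad E(z)=\sum_{k\ge0}\frac{z^k}{\br k!}.
\end{equation}
In particular, $F_n$ is symmetric and homogeneous of degree $n$ in $y$.

Removing the first digit gives
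\begin{equation}\label{first}
F_n(y)=\sum_sy_s\,F_{n-1}\bigl((y_ix^{\sigma(i,s)})_i\bigr),
\end{equation}
where $\sigma(i,s)$ is $1$, $0$ or $-1$ according as $i$ follows, equals or precedes $s$ in the alphabet. By symmetry, \emph{(\ref{first}) holds for every ordering of the alphabet.} We shall choose a new ordering at each step so that the powers of $x$ do not accumulate.

A \emph{state} is a set $O$ of digits together with a digit $t\notin O$. Put $\varepsilon_i=\sgn(i-t)$ for $i\in O$ and $\varepsilon_i=0$ otherwise, and write
$$F_n[O,t]=F_n\bigl((y_ix^{\varepsilon_i})_i\bigr).$$
Order the digits by decreasing $\varepsilon_i$, keeping the natural order among equal values. For $i\ne s$ we then have
$$\varepsilon_i+\sigma(i,s)-\varepsilon_s=
\begin{cases}
0,&|\varepsilon_i-\varepsilon_s|=1,\\
\sgn(i-s),&|\varepsilon_i-\varepsilon_s|=0\text{ or }2.
\end{cases}$$
(When the difference is $2$, the left side is $\varepsilon_i$, and $t$ lies between $i$ and $s$.) The right side is the exponent of $i$ in the state $(O',s)$, where $O'$ consists of those $i\ne s$ for which $i$ and $s$ are both in $O$ or both outside $O$. By (\ref{first}) and homogeneity,
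\begin{equation}\label{state}
F_n[O,t]=\sum_sy_s\,x^{n\varepsilon_s}F_{n-1}[O',s].
\end{equation}

Iterate (\ref{state}), starting with $O$ empty. By induction, the state after reading $X_1,\dots,X_k$ is $(O_k,X_k)$, where $O_k$ consists of the digits whose count so far differs in parity from the count of $X_k$. The next digit therefore contributes the factor $x^{(n-k)\eta_k}$. We obtain an identity of polynomials in $y$, and (A) follows.

Formula (\ref{state}) is a scheme with non-negative coefficients and $\ell2^{\ell-1}$ rows. For equiprobable digits only the numbers of exponents $-1,0,1$ matter, so $\ell(\ell+1)/2$ rows suffice. In the example, $a_n,b_n,c_n,d_n$ belong to the exponents $(0,0,0)$, $(1,0,0)$, $(-1,0,0)$, $(-1,0,1)$; the other two states reduce to these by homogeneity.

Conversely, suppose that $\xi_0,\xi_1,\dots$ is a homogeneous Markov chain with $m$ states, that $\eta$ is integer valued, and that $S_n$ is distributed as $\sum_{k=0}^{n-1}(n-k)\eta(\xi_k,\xi_{k+1})$ for all $n$. Conditioning on the first transition gives a scheme with $m$ rows and step $1$. Thus (B) shows that \emph{every such chain has at least $R$ states.} For distinct probabilities the chain $(O_k,X_k)$ is therefore optimal up to a factor $O(\sqrt\ell)$.

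\section{A Scheme with $R$ Rows}\label{supper}

To reach $R$ exactly we allow subtraction. For $j\in J$ put $j^*=(\ell_i-j_i)_i$, so that $w(j^*)=-w(j)$, and define
$$Y_j^\pm(z)=\prod_{i=1}^rE(\pi_iz)^{\ell_i-j_i}E(x^{\pm1}\pi_iz)^{j_i}.$$
On vectors indexed by $J$ let $(DY)_j=\sum_ij_i\pi_iY_{j-e_i}$, where the $e_i$ are the unit vectors. The operator $D$ is nilpotent, and $(D^sY)_j$ involves only indices of weight $w(j)+2s$.

Since $E(z/x)=E(xz)+zE(z)$, the binomial theorem gives $Y^-=\exp(zD)Y^+$. From the definitions we also have
\begin{equation}\label{flip}
Y^-_{j^*}(z)=Y_j^+(z/x),\qquad Y^+_{j^*}(z)=Y_j^-(xz)=\bigl(\exp(xzD)Y^+(xz)\bigr)_j.
\end{equation}

Fix $j$ with $d=w(j)\ge0$, and let $\kappa=\lfloor d/2\rfloor$. The diagonal Pad\'e approximant to the exponential provides a polynomial $Q$ of degree $\kappa$ with $Q(0)=1$ and
$$Q(-t)e^t-Q(t)=\sum_{s\ge2\kappa+1}\rho_st^s.$$
Consequently
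$$Q(-zD)Y^--Q(zD)Y^+=\sum_{s\ge2\kappa+1}\rho_sz^sD^sY^+.$$
Take the component $j^*$. On the left only indices of weight $-d+2s\le0$ occur, with $0\le s\le\kappa$, and we rewrite these terms by (\ref{flip}). It follows that $Y_j^+(z/x)-Y_j^+(xz)$ is a combination, with coefficients in $\mathbb R[x,x^{-1}]$, of terms of two kinds:
\begin{align*}
&z^{s+s'}Y_i^+(x^{\pm1}z),&&w(i)=d-2s+2s',\quad0\le s\le\kappa,\ s'\ge0,\ s+s'\ge1;\\
&z^sY_i^+(z),&&w(i)=2s-d\ge1,\quad s\ge2\kappa+1.
\end{align*}
Every term contains a positive power of $z$.

For $w(j)\ge0$ define the rows
$$G_j(\tau)=\br n!\,[z^n]Y_j^+(z),\qquad n=\tau+\lfloor w(j)/2\rfloor.$$
They are Laurent polynomials by (\ref{gen}), and $f_n=G_0(n-\lfloor\ell/2\rfloor)$. In the relation just found, take the coefficient of $z^n$, with $n$ large, and multiply by $\br{n-1}!$. The left side becomes $G_j(\tau)$. A term of the first kind becomes a multiple of $G_i(\tau-2s')$, where $2s'\le w(i)$, and where $w(i)<d$ if $s'=0$. A term of the second kind becomes a multiple of $G_i(\tau-w(i))$. Since a positive power of $z$ was present, the quotients of factorials are products $\br{n-1}\br{n-2}\cdots$ of bounded length. All multipliers are therefore fixed Laurent polynomials in $x$ and $x^\tau$.

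By induction on $d$, every $G_j(\tau)$ is a combination, with such multipliers, of the rows
$$G_i(\tau-t),\qquad1\le t\le w(i).$$
Hence the $R$ rows $G_i(\tau-t)$ with $0\le t<w(i)$ form a scheme with step $1$. If $\ell$ is even, only even $t$ occur, and we obtain a scheme with $R/2$ rows and step $2$. Iterating these schemes gives the upper bound in (B) for every $h$.

\section{The Extreme Tail}\label{stail}

The lower bound will be read off from the lowest powers of $x$ in $f_n$, that is, from the extreme tail of $S_n$. Let $\ord$ denote the order of a Laurent series in $x$, and put $P=p_0\cdots p_{\ell-1}$. For $t\in\mathbb Z$ let
$$\Theta_t=\sum_{M\in\mathbb Z^\ell,\ \sum M_s=t}\ \prod_sp_s^{M_s}x^{T(M_s)}.$$
This power series is not zero, since its terms have positive coefficients. Adding an integer $\mu$ to every $M_s$ gives
\begin{equation}\label{period}
\Theta_{t+\ell\mu}=P^\mu x^{\mu t+\ell T(\mu)}\,\Theta_t.
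\end{equation}
We also need the formal series
\begin{equation}\label{Adef}
A(z)=\sum_{k\ge0}\frac{(-1)^kx^{-k^2}}{(q;q)_k}z^{-2k},\qquad
\widehat A(z)=\prod_sA(p_sz)=\sum_t\beta_tz^{-t},
\end{equation}
where $\beta_t=0$ for negative or odd $t$. For $n,\nu\ge0$ put
$$g_n(\nu)=\frac{(q;q)_\infty^\ell}{P^\nu x^{\ell T(\nu)}}\,\frac{f_{n+\ell\nu}}{\br{n+\ell\nu}!},
\qquad \Phi_n(u)=\sum_t\beta_{t-n}\Theta_tu^t.$$

\emph{For fixed $n,L\ge0$ and all large $\nu$,}
\begin{equation}\label{expand}
\ord\Bigl(g_n(\nu)-\sum_{t\le L}\beta_{t-n}\Theta_tx^{t\nu}\Bigr)\ge L\nu.
\end{equation}
To prove this, write the digit counts in (\ref{gen}) as $\nu+M_s$. Then
$$g_n(\nu)=x^{n\nu}\sum_{\sum M_s=n,\ M_s\ge-\nu}\ \prod_sp_s^{M_s}x^{T(M_s)}(q^{\nu+M_s+1};q)_\infty.$$
The terms with some $|M_s|>\nu/2$ have order at least $\nu^2/9$ for large $\nu$, and we discard them. In the others we use Euler's expansion \cite[Corollary 2.2]{A} in the form
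$$x^{T(M)}(q^{\nu+M+1};q)_\infty=\sum_{k\ge0}\frac{(-1)^kx^{-k^2}}{(q;q)_k}\,x^{T(M+2k)+2k\nu}.$$
The $k$th term has order $T(M)+k(k+1)+2k(\nu+M)\ge k\nu$, so we may discard the products with $\sum k_s>L$. For each of the finitely many remaining vectors $(k_s)$, extend the sum to all $M\in\mathbb Z^\ell$ with $\sum M_s=n$. The added terms again have order at least $\nu^2/9$ for large $\nu$. The result is
$$\sum_{k\le L}\beta_{2k}\Theta_{n+2k}x^{(n+2k)\nu}.$$
Its terms with $n+2k>L$ have order at least $L\nu$ for large $\nu$, and (\ref{expand}) follows.

In Section \ref{slower} we shall prove the following.

\medskip\noindent\textbf{(D)} \emph{For every $n\ge0$, the series $\Phi_{n+hb}(u)$, $0\le b<R_h$, are linearly independent over the Laurent polynomials in $u$ with coefficients in $\mathbb C((x))$.}

\medskip
Let us deduce (C) from (D). Suppose that non-trivial identities (\ref{sparse}) exist for infinitely many lengths. We may take these lengths of the form $n+\ell\nu$, with $n$ fixed. Dividing by $\br{n+\ell\nu}!$ and splitting the coefficients into monomials, we get
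\begin{equation}\label{mono}
\sum_{i=1}^I\alpha_ix^{e_i}g_{n+hb_i}(\nu)=0.
\end{equation}
Here $I\ge1$ is bounded, the complex numbers $\alpha_i$ are non-zero, and the pairs of integers $(e_i,b_i)$ are distinct. Along a subsequence, $I$ and the $b_i$ are constant. Along a further subsequence, each pair $i,i'$ satisfies one of two alternatives: either $e_i-e_{i'}=a\nu+s$ with fixed integers $a,s$, or $|e_i-e_{i'}-a\nu|\to\infty$ for every integer $a$. The first alternative is an equivalence relation.

Consider one class, and write its exponents as $e_i=e+a_i\nu+s_i$, where $e$ is one of them and $a_i,s_i$ are fixed. By (D), the series $x^{s_i}u^{a_i}\Phi_{n+hb_i}(u)$ of this class are linearly independent over $\mathbb C$. Their combination with the weights $\alpha_i$ therefore has a leading monomial $u^tx^s$, where first $t$ and then $s$ is least possible. Only finitely many leading monomials occur in a space of finite dimension. Passing to a subsequence once more, we make $t$ and $s$ constant.

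Now apply (\ref{expand}) with a large fixed $L$. The powers of $u$ above $u^t$, and the errors, contribute terms of order at least $e+(t+1)\nu-O(1)$. This holds uniformly in the weights, since a complex factor cannot lower the order. So the part of (\ref{mono}) belonging to the class has order exactly $e+t\nu+s$ for large $\nu$.

By the second alternative, different classes eventually have different orders. Then the sum (\ref{mono}) cannot vanish. Thus (D) implies (C).

\section{A Divergent Series}\label{sdiv}

Let $\mathbb K=\mathbb C((x^{1/\ell}))$. Inside $\mathbb K((1/z))$ let $\mathcal F$ be the field of convergent series, that is, of series $\sum\gamma_tz^{-t}$ with $\ord\gamma_t\ge-Ct$ for some $C$ and all large $t$. It is stable under $z\mapsto cz$ for $c\in\mathbb K^*$. The series $A$ does not belong to $\mathcal F$, whereas
$$B(z)=\sum_{k\ge0}\frac{x^{2k^2+k}}{(q;q)_k}z^{-2k}$$
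does. Hence $\varphi=A/B$ is an even series outside $\mathcal F$.\footnote{Up to normalization, $E$ is the $q$-Airy function, $B$ is Ramanujan's function, and $A$ is its divergent companion; see Morita \cite{M}. We verify the identities that we use.}

Comparison of coefficients gives
$$A(z/x)-A(z)=x^{-1}z^{-2}A(xz),\qquad B(xz)-B(z)=xz^{-2}B(z/x).$$
Equivalently, the two sequences
$$U_k(z)=x^{-T(k)}z^{-k}A(x^kz),\qquad V_k(z)=(-1)^kx^{T(k-1)}z^kB(x^kz)$$
satisfy $y_{k-1}-y_{k+1}=x^kzy_k$ for all $k\in\mathbb Z$.

Put $\Delta=U_1V_0-U_0V_1$. The determinant $U_2V_1-U_1V_2$ equals $-\Delta(z)$ by the recurrence, and $-\Delta(xz)/x$ by the definitions. So $\Delta$ is a multiple of $z$, and its leading term shows that $\Delta=z$. The solution $W_k=U_k-\varphi V_k$ thus has $W_0=0$ and $W_1=z/B$. It follows that
\begin{equation}\label{UVW}
U_k=\varphi V_k+W_k,\qquad V_k,W_k\in\mathcal F\quad(k\in\mathbb Z).
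\end{equation}
For $k=1$ this says
\begin{equation}\label{phi}
\varphi(xz)=-xz^2\varphi(z)+\frac{xz^2}{B(z)B(xz)}.
\end{equation}

\medskip\noindent\textbf{(E)} \emph{Let $c_1,\dots,c_t\in\mathbb K^*$, and suppose that no quotient $c_i/c_{i'}$ with $i\ne i'$ has the form $\pm x^k$, $k\in\mathbb Z$. Then the series $\varphi_i=\varphi(c_iz)$ are algebraically independent over $\mathcal F$.}

\medskip
The proof is the Ostrowski--Kolchin argument for first order difference equations (compare \cite{HS}), completed by a parity observation. Let $\theta$ be the substitution $z\mapsto xz$. By (\ref{phi}),
$$\theta\varphi_i=a_i\varphi_i+b_i,\qquad a_i=-xc_i^2z^2,\quad b_i\in\mathcal F.$$
Assume inductively that $\varphi_1,\dots,\varphi_{t-1}$ are independent, and suppose that $\varphi_t$ is algebraic over the $\theta$-stable field $\mathcal L=\mathcal F(\varphi_1,\dots,\varphi_{t-1})$.

Write its minimal polynomial as $X^d-d\psi X^{d-1}+\cdots$, with $\psi\in\mathcal L$. Apply $\theta$ to the equation for $\varphi_t$ and divide by $a_t^d$. Uniqueness of the minimal polynomial gives $\theta\psi=a_t\psi+b_t$. The equation $\theta y=a_ty$ has no non-zero solution in $\mathbb K((1/z))$, as the degrees of its two sides differ. Hence $\varphi_t=\psi$.

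Let $\partial_i$ be the partial derivative on $\mathcal L$ with respect to $\varphi_i$. Differentiating the equation for $\psi$ gives
$$\theta(\partial_i\psi)=(c_t/c_i)^2\,\partial_i\psi.$$
Therefore $\partial_i\psi$ is either zero or a monomial $\gamma_iz^{k_i}$, with $\gamma_i\in\mathbb K$ and $x^{k_i}=(c_t/c_i)^2$. By hypothesis $k_i$ is odd. Thus
$$\varphi_t=\psi_0+\sum_i\gamma_iz^{k_i}\varphi_i,\qquad\psi_0\in\mathcal F,$$
and the sum is odd in $z$. Taking even parts gives $\varphi_t\in\mathcal F$, which is false. This proves (E).

\section{The Lower Bound}\label{slower}

It remains to prove (D). Suppose that
\begin{equation}\label{formal}
\sum_{a\in\mathbb Z}\sum_{b=0}^m\gamma_{a,b}\,u^a\Phi_{n+hb}(u)=0
\end{equation}
is a finite non-trivial relation, with $\gamma_{a,b}\in\mathbb C((x))$. We must show that $m\ge R_h$. After multiplying by a power of $u$, we may assume that $\gamma_{0,b_0}\ne0$ for some $b_0$.

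\medskip\noindent\emph{Passing to an equation in $z$.}
Put $t_0=n+hb_0$ and $\delta(a,b)=a+h(b-b_0)$. Take the coefficient of $u^{t_0+\ell\mu}$ in (\ref{formal}), use (\ref{period}), and cancel the common factor. We obtain
$$\sum_{a,b}\gamma_{a,b}\,\Theta_{t_0-a}\,x^{-\mu a}\beta_{\ell\mu-\delta(a,b)}=0\qquad(\mu\in\mathbb Z).$$
The left side is the coefficient of $z^{-\ell\mu}$ in
$$H(z)=\sum_{a,b}\gamma_{a,b}\,\Theta_{t_0-a}\,(x^{a/\ell}z)^{-\delta(a,b)}\widehat A(x^{a/\ell}z).$$
Hence $\sum_{\zeta^\ell=1}H(\zeta z)=0$.

Group the terms of this last sum according to the residue $a'\in\{0,\dots,\ell-1\}$ of $a$ modulo $\ell$, and according to $\zeta$ up to sign. By (\ref{UVW}) and the evenness of $\varphi$, each group is a polynomial over $\mathcal F$ in the $r$ series $\varphi(\pi_i\zeta x^{a'/\ell}z)$. By (E), the series belonging to all the groups are algebraically independent. So \emph{each group is a constant polynomial.}

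Consider the group with $a=\ell k$ and $\zeta=\pm1$ (only $\zeta=1$ if $\ell$ is odd). Since
$$z^{-\ell k}\widehat A(x^kz)=P^kx^{\ell T(k)}\prod_iU_k(\pi_iz)^{\ell_i},$$
this group has the form $\sum_k\lambda_k(z)\prod_iU_k(\pi_iz)^{\ell_i}$, where
\begin{equation}\label{span}
\lambda_k\ \text{ is a $\mathbb K$-linear combination of }\ z^{h(b_0-b)},\quad0\le b\le m.
\end{equation}
The constant term of $\lambda_0$ is $\gamma_{0,b_0}\Theta_{t_0}$ or twice this, so $\lambda_0\ne0$.

We have shown that
$$\sum_k\lambda_k(z)\prod_i\bigl(y_iV_k(\pi_iz)+W_k(\pi_iz)\bigr)^{\ell_i}$$
is constant as a polynomial in the indeterminates $y_1,\dots,y_r$. Replace $y_i$ by $y_i+\varphi(\pi_iz)$ and take the coefficient of $\prod y_i^{j_i}$. This yields
\begin{equation}\label{all}
\sum_k\lambda_k(z)\prod_iU_k(\pi_iz)^{\ell_i-j_i}V_k(\pi_iz)^{j_i}=0\qquad(j\in J,\ j\ne0).
\end{equation}

\medskip\noindent\emph{Independent solutions.}
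Let $\Omega$ be the set of $h$th roots of unity, except that we keep only one from each pair $\pm\omega$ when $h$ and $\ell$ are both even. Thus $|\Omega|R=hR_h$. For $1\le d\le\ell$ let $N_d$ be the number of pairs $(\omega,j)\in\Omega\times J$ with $w(j)=-d$. The symmetry $j\mapsto j^*$ gives
\begin{equation}\label{count}
\sum_{d=1}^\ell dN_d=hR_h.
\end{equation}

Take such a pair and replace $z$ by $\omega z$ in (\ref{all}). By (\ref{span}) the $\lambda_k$ do not change, and the equation becomes
\begin{equation}\label{slope}
\sum_k\lambda_k(z)\,\kappa_{d,k}\,z^{dk}\chi^kZ(x^kz)=0.
\end{equation}
Here $\kappa_{d,k}=x^{|j|T(k-1)-(\ell-|j|)T(k)}$ depends only on $d$ and $k$, and
$$\chi=(-1)^{|j|}\omega^d\prod_i\pi_i^{2j_i-\ell_i}\in\mathbb C^*,\qquad
Z(z)=\widehat B(\omega z)\prod_i\varphi(\pi_i\omega z)^{\ell_i-j_i},$$
with $\widehat B(z)=\prod_sB(p_sz)$.

We claim that \emph{the series $Z$ belonging to the same $d$ and $\chi$ are linearly independent over $\mathbb K$.} First, $\omega$ and $-\omega$ cannot both occur. They both lie in $\Omega$ only if $h$ is even and $\ell$ is odd; then $d$ is odd, and they give opposite values of $\chi/|\chi|$. If $d<\ell$, the series $Z$ are therefore non-zero $\mathcal F$-multiples of distinct monomials in series that are algebraically independent by (E). If $d=\ell$, they are the series $\widehat B(\omega z)$. The coefficient of each $z^{-2k}$ in $\widehat B$ is non-zero, by positivity, and the numbers $\omega^2$ are distinct. Vandermonde's determinant now gives the claim.

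\medskip\noindent\emph{Counting degrees.}
We finish with the classical Newton polygon argument for $q$-difference equations \cite{Ad}. Among the $k$ with $\lambda_k\ne0$, consider those that maximize $\deg\lambda_k+dk$. Let $k_d^-$ be the least and $k_d^+$ the greatest of them. Writing $\lambda_k^0$ for the leading coefficient of $\lambda_k$, put
$$I_d(t)=\sum_{k\text{ maximizing}}\lambda_k^0\,\kappa_{d,k}\,t^k.$$
If a solution of (\ref{slope}) has degree $-s$ in $z$, the highest power of $z$ in that equation gives $I_d(\chi x^{-s})=0$.

A space of series of dimension $e$ contains series of $e$ different degrees. Moreover, different pairs $(\chi,s)$ give different elements $\chi x^{-s}$ of $\mathbb K^*$. By the claim, $I_d$ therefore has at least $N_d$ non-zero roots. Hence $k_d^+-k_d^-\ge N_d$, and
$$\deg\lambda_{k_d^-}-\deg\lambda_{k_d^+}=d\,(k_d^+-k_d^-)\ge dN_d.$$
The maximizing properties for $d$ and $d+1$ give $k_d^+\le k_{d+1}^-$, and then $\deg\lambda_{k_d^+}\ge\deg\lambda_{k_{d+1}^-}$. So these falls in degree may be added for $d=1,\dots,\ell$. By (\ref{span}) their total is at most $hm$, and (\ref{count}) yields
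$$hm\ \ge\ \sum_{d=1}^\ell dN_d\ =\ hR_h.$$
This proves (D), and with it (C) and (B).

\medskip
Two points are left open. The argument of Section \ref{stail} does not say how large $n$ must be in (C). Also, the optimal scheme of Section \ref{supper} uses subtraction. With non-negative coefficients and step $1$, the least number of rows lies between $R$ and $\ell2^{\ell-1}$, and for equiprobable digits between $R$ and $\ell(\ell+1)/2<2R$. We do not know its exact value in general.

\end{document}
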